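\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inner}[1]{{\left\langle #1 \right\rangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\so}{\mathbb{SO}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vbx}{\vec{\mathbf{x}}}
\newcommand{\vby}{\vec{\mathbf{y}}}
\newcommand{\vbu}{\vec{\mathbf{u}}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ct}{\mathcal{T}}

\title{Lipschitz Lower Bounds for Frame Averaging via Isoperimetric Inequalities on Products of Rotation Groups}
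\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that efficient frame averaging cannot preserve Lipschitz constants. On sets of $n$ points in $\reals^d$ with $d\ge 2$, every weighted frame that uses $N$ orderings multiplies the Lipschitz constant of some function by $\Omega(\sqrt{n/\log(2N)})$. A bounded loss therefore requires exponentially many orderings. For frames of polynomial size and polynomially separated points in a fixed dimension, we match the bound up to logarithmic factors. This settles, for permutations, a question left open by Dym, Lawrence and Siegel \cite{dym}.
\end{abstract}

\section{Introduction}
A network that receives a set of $n$ points should not depend on the order in which they are listed. Any network can be given this property by averaging it over all $n!$ orderings \cite{murphy}. This never increases its Lipschitz constant, but it is infeasible. {\em Canonicalization} \cite{kaba} evaluates the network on a single ordering that is computed from the set, and {\em frame averaging} \cite{puny} uses a few such orderings. For points on the line nothing is lost, since sorting is $1$-Lipschitz. For $d\ge2$, Dym, Lawrence and Siegel \cite{dym} proved that no canonicalization is continuous, and that an unweighted frame that preserves continuity must use all the orderings. They also found a remedy. If the orderings carry weights that depend on the input (see also \cite{pozdnyakov}), then $O(nd)$ of them suffice to preserve continuity on sets of distinct points. This guarantee is qualitative. It leaves open whether a small weighted frame can also preserve a bound on the Lipschitz constant, which is what a robustness guarantee needs.

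We give a negative answer. To lose only a factor of $\Lambda$, a weighted frame needs $e^{\Omega(n/\Lambda^2)}$ orderings. We also construct a frame of polynomial size whose loss, on polynomially separated points in a fixed dimension, is $\sqrt n$ up to logarithmic factors. Finally, we show that in high dimension the instability is not confined to unusual inputs, as almost every input is very close to it.

Our starting point is the argument of Daniely \cite{daniely} for the existence of adversarial examples in random networks. There, symmetry forces a function to be balanced on an orbit of $\so(d)$, for instance because the function is odd, and isoperimetry on the orbit then forces it to change near almost every point. We apply this argument to the frame instead of the network. We split the points into pairs and rotate each pair about its midpoint. Half a turn restores the set, so the answer to ``which point of this pair is listed first?'' is an odd function of the direction of the pair. Two new difficulties arise. First, a weighted frame can list each point first with probability $1/2$, in which case the odd function vanishes. Second, the changes produced by different pairs have to be detected together, by a single Lipschitz function. The worst case bound needs only planar rotations. The isoperimetric inequality in high dimension gives the results on typical inputs.

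\subsection{Related Work}
The closest result is the impossibility theorem of \cite{dym}. It is topological, and gives no quantitative information on weighted frames that are continuous. Stable permutation invariant {\em features} are constructed in \cite{balan,cahill}. These require an architecture built on top of them, and do not symmetrize a given network. Concentration of measure was used to explain adversarial examples in \cite{fawzi,mahloujifar}, and \cite{mehalel} continues the study of random convolutional networks begun in \cite{daniely}.

Several of our tools are borrowed. Conditioning on a few random coordinates is the pinning technique of \cite{montanari,raghavendra}. Testing a derivative against a Gaussian linear functional, which has a small Lipschitz constant on any small set, follows work on Lipschitz extension \cite{jl,jls}. Our upper bound combines randomly shifted grids, as used for transportation distances \cite{charikar,indyk}, with an assignment rule that changes little when its input changes. Rules of this kind are studied in \cite{berger}, and the stability of random greedy algorithms in \cite{censor}.

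\section{Setting}

\subsubsection*{Notation}
Throughout, $n,d\ge2$. A {\em cloud} is a sequence $\vbx=(\bx_1,\ldots,\bx_n)\in(\reals^d)^n$. All norms and distances are Euclidean/Frobenius unless stated otherwise, including on $\{\pm1\}^m$. For $\sigma\in S_n$ we write $\sigma\vbx=(\bx_{\sigma(1)},\ldots,\bx_{\sigma(n)})$ and call it an {\em ordering} of $\vbx$. A cloud is {\em $r$-separated} if all its pairwise distances are strictly larger than $r$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants, and $\log$ is the natural logarithm. We use two classical facts. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane). A locally Lipschitz function on a manifold is differentiable almost everywhere (Rademacher).

\subsubsection*{Weighted Frames}
A {\em domain} is a set $\cd$ of clouds with distinct points that is closed under reordering. Let $\cd_*$ be the domain of all clouds with distinct points. Let $\cd_\delta$ be the domain of clouds in $[0,1]^d$ whose pairwise distances are at least $\delta$.

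A {\em (weighted) frame of size $N$} on $\cd$ assigns to each $\vbx\in\cd$ a probability measure $\nu_{\vbx}$ on the orderings of $\vbx$, with at most $N$ atoms, such that $\nu_{\sigma\vbx}=\nu_{\vbx}$ for all $\sigma\in S_n$. Its {\em weights} are $w_{\vbx}(\sigma)=\nu_{\vbx}(\{\sigma\vbx\})$. The frame turns any $f:(\reals^d)^n\to\reals$ into the permutation invariant function
\[
\nu f(\vbx)=\sum_{\sigma\in S_n}w_{\vbx}(\sigma)f(\sigma\vbx).
\]
On clouds with distinct points this is the notion of \cite{dym}. A {\em canonicalization} is a frame of size $1$. We do not assume that the weights are continuous or efficiently computable.

\subsubsection*{Stretch}
For $E\subseteq\cd$, let $\Lambda(\nu,E)$ be the least $\Lambda\in[0,\infty]$ such that $\nu f$ is $\Lambda$-Lipschitz on $E$ for every $1$-Lipschitz $f$. The {\em stretch} of $\nu$ is $\Lambda(\nu)=\Lambda(\nu,\cd)$. We say that $\vbx\in\cd$ is {\em $L$-steep} if $\Lambda(\nu,E)>L$ for every neighborhood $E$ of $\vbx$ in $\cd$. The $L$-steep clouds form a relatively closed set that is invariant under reordering.

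If $L<1$, then every non-isolated $\vbx\in\cd$ is $L$-steep. Indeed, $f(\vby)=\min_\sigma\|\vby-\sigma\vbx\|$ satisfies $\nu f=f$, and it equals $\|\vby-\vbx\|$ near $\vbx$.

\section{Main Results}
Denote
\[
L(n,N)=\frac{1}{2000}\sqrt{\frac{n}{\log(2N)}}.
\]
We begin with the lower bound on the stretch.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le\frac1{2n}$. Every frame $\nu$ of size $N$ on $\cd_\delta$ satisfies $\Lambda(\nu)> L(n,N)$.
\end{theorem}
By restriction, the same holds for frames that are defined on all clouds. Thus a frame of stretch $\Lambda$ has size at least $\frac12e^{cn/\Lambda^2}$, while continuity alone costs only $O(nd)$ orderings \cite{dym}. A frame of polynomial size has stretch $\Omega(\sqrt{n/\log n})$. The next theorem shows that this is nearly attained.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le\frac12$. There is a frame $\nu$ on $\cd_\delta$, of size polynomial in $n$, $d$ and $\log(1/\delta)$, with
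\[
\Lambda(\nu)\lesssim d\sqrt n\,\log^2(n)\log(d/\delta).
\]
\end{theorem}
Hence, for fixed $d$ and $\delta=n^{-a}$ with a fixed $a\ge2$, the optimal stretch of frames of polynomial size on $\cd_\delta$ is $\sqrt n$ up to logarithmic factors. We do not determine these factors, and we do not know whether the dependence on $\delta$ can be removed.

Theorem \ref{thm:lower} leaves room for a frame that is stable around most inputs. In high dimension this is impossible as well.

\begin{theorem}\label{thm:typical}
Assume that $d\ge C\log n$ and $0<\tau\le\sqrt d/10$. Let $\nu$ be a frame of size $N$ on $\cd_*$, and let $\vbx$ be a standard Gaussian cloud. Then, w.p. at least $1-Ce^{-c\tau^2}$, there is an $L(n,N)$-steep cloud $\vby$ with $\|\vby-\vbx\|\le\tau$.
\end{theorem}
Since $\|\vbx\|\approx\sqrt{nd}$, the relative size of this perturbation is about $\tau/\sqrt{nd}$. The function that witnesses the steepness may depend on the location. For frames of size $o(d/\log n)$ our last result gives an attack that does not depend on the function.

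\begin{theorem}\label{thm:steer}
Let $d\ge3$, let $\nu$ be a frame of size $N$ on $\cd_*$ with Borel weights, and let $\vbx$ be uniform in $(\sphere^{d-1})^n$. Then, w.p. at least $1-\frac{2}{n!}$, for every $\omega\in S_n$ there is $\vby\in\cd_*$ with
\[
\|\vby-\vbx\|\lesssim\sqrt{\frac{N\log n}{d}}\cdot\|\vbx\|
\qquad\text{and}\qquad
\|w_{\vby}-w_{\omega\vbx}\|_1\le\frac1n .
\]
\end{theorem}
For a canonicalization, this says that a perturbation of relative size $O(\sqrt{\log(n)/d})$ makes it select any prescribed permutation $\sigma$. For every $1$-Lipschitz $f$ we then have $|\nu f(\vby)-f(\sigma\vbx)|\le\|\vby-\vbx\|$. So the canonicalized network is robust at $\vbx$ only if $f$ was already nearly constant on all the orderings of $\vbx$.

\section{Isoperimetric inequalities for $\so(d)^m$ and products of spheres}
Let $\ct=(\sphere^{d-1})^m$. This is an orbit of $\so(d)^m$, and we denote its uniform probability measure by $\mu$. Concentration on $\so(d)^m$ does not deteriorate with $m$.

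\begin{theorem}[\cite{meckes}, Theorem 5.17]\label{thm:conc}
Let $F:\so(d)^m\to\reals$ be $1$-Lipschitz for the $\ell^2$ sum of the Frobenius metrics. Under the Haar measure, $\Pr(F\ge\E F+\epsilon)\le e^{-(d-2)\epsilon^2/24}$ for all $\epsilon\ge0$.
\end{theorem}
As in \cite{daniely}, we pass from the group to its orbit.

\begin{corollary}\label{cor:iso}
Let $d\ge3$, and let $A\subseteq\ct$ satisfy $\mu(A)\ge\alpha>0$. For every $t\ge0$,
\[
\mu\left(\dist(\cdot,A)>\sqrt{\tfrac{24}{d-2}}\left(\sqrt{\log(1/\alpha)}+t\right)\right)\le e^{-t^2}.
\]
\end{corollary}
\begin{proof}
The map that sends $m$ matrices to their first columns is $1$-Lipschitz and carries the Haar measure to $\mu$. Hence Theorem \ref{thm:conc} applies to $F=\dist(\cdot,A)$ and to $-F$. For $-F$ it gives $\alpha\le\mu(F=0)\le e^{-(d-2)(\E F)^2/24}$, that is, $\E F\le\sqrt{24\log(1/\alpha)/(d-2)}$. Now apply it to $F$.
\end{proof}

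The set of steep clouds may have measure zero, so we need a version for thin sets. Choose $\vbu\in\ct$ and $i\in[m]$ uniformly and independently, and a uniform unit vector $\bv\perp\bu_i$. Let $\gamma(t)$ be obtained from $\vbu$ by replacing $\bu_i$ with $\bu_i\cos t+\bv\sin t$. We call the closed curve $\gamma$ a {\em random circle}.

\begin{lemma}\label{lem:thin}
Let $d\ge3$, and let $B\subseteq\ct$ be a closed set that meets a random circle w.p. at least $1/2$. Then $\mu(\dist(\cdot,B)>\epsilon)\le Ce^{-cd\epsilon^2}$ for all $\epsilon>0$.
\end{lemma}
\begin{proof}
Let $F=\dist(\cdot,B)$, and let $V$ be the total variation of $F\circ\gamma$ over $[0,2\pi]$. The distribution of $(\gamma(t),\gamma'(t))$ does not depend on $t$. The gradient $\nabla_iF$ along the $i$'th sphere exists almost everywhere and has norm at most $1$. Therefore
\[
\E V=2\pi\,\E|\inner{\nabla_iF(\vbu),\bv}|\le\frac{2\pi}{\sqrt{d-1}}.
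\]
If $\gamma$ meets $B$, then $F(\vbu)\le V/2$. By Markov's inequality, the set $A=\{F\le4\pi/\sqrt{d-1}\}$ has measure at least $\frac12-\frac14$. Since $F\le\dist(\cdot,A)+4\pi/\sqrt{d-1}$, Corollary \ref{cor:iso} gives $\mu(F>C(1+t)/\sqrt d)\le e^{-t^2}$ for all $t\ge0$. This implies the claim.
\end{proof}

\section{Proof of the Main Results}
We prove Theorems \ref{thm:lower}, \ref{thm:typical} and \ref{thm:steer} here, and Theorem \ref{thm:upper} in Section \ref{sec:upper}.

Let $m=\lfloor n/2\rfloor$. Fix centers $\bc_1,\ldots,\bc_{\lceil n/2\rceil}\in\reals^d$ and radii $0<r_1,\ldots,r_m\le r$. For $\vbu\in\ct$ define the cloud $\vbx(\vbu)$ by
\[
\bx_{2i-1}=\bc_i+r_i\bu_i,\qquad\bx_{2i}=\bc_i-r_i\bu_i\qquad(1\le i\le m),
\]
and $\bx_n=\bc_{m+1}$ if $n$ is odd. Negating $\bu_i$ only reorders this cloud, and
\begin{equation}\label{eq:param}
\|\vbx(\vbu)-\vbx(\vbu')\|\le\sqrt2\,r\,\|\vbu-\vbu'\|.
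\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu$ be a frame of size $N$ on a domain that contains every $r$-separated cloud of the form $\vbx(\vbu)$. Let $B$ be the set of all $\vbu\in\ct$ for which $\vbx(\vbu)$ is either not $r$-separated or $L(n,N)$-steep. Then $B$ is closed and nonempty. If $d\ge3$, then also $\mu(\dist(\cdot,B)>\epsilon)\le Ce^{-cd\epsilon^2}$ for all $\epsilon>0$.
\end{theorem}

We first derive Theorem \ref{thm:lower}. Take $r_i=r=\frac1{4n}$ and $\bc_i=((4i-2)r,\frac12,\ldots,\frac12)$. Every $\vbx(\vbu)$ lies in the unit cube and has pairwise distances at least $2r\ge\delta$. Hence it is $r$-separated and belongs to $\cd_\delta$. As $B\ne\emptyset$, one of these clouds is $L(n,N)$-steep, so $\Lambda(\nu)>L(n,N)$.

For Theorem \ref{thm:typical}, write the Gaussian cloud as $\vbx=\vbx(\vbu)$. Given the centers and the radii, $\vbu$ is uniform in $\ct$. Take $r=\sqrt d$ and $\epsilon=\tau/\sqrt{2d}$. Whenever all the radii are at most $r$, Theorem \ref{thm:main} and \eqref{eq:param} show that, with conditional probability at least $1-Ce^{-c\tau^2}$, some $\vby$ with $\|\vby-\vbx\|\le\tau$ is either steep or not $r$-separated. By the $\chi^2$ tail bound, all pairwise distances in $\vbx$ lie in $[1.2\sqrt d,2\sqrt d]$ except w.p. $n^2e^{-cd}$. On this event the radii are at most $r$. Also, the pairwise distances in $\vby$ are at least $1.2\sqrt d-\sqrt2\tau>r$, so $\vby$ is steep. Since $d\ge C\log n$ and $d\ge100\tau^2$, the term $n^2e^{-cd}$ is absorbed by adjusting the constants.

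To prove Theorem \ref{thm:main} we keep only the relative order within each pair. Let $G\subseteq\ct$ be open and invariant under negating any one $\bu_i$. A {\em sign frame of size $N$} on $G$ assigns to each $\vbu\in G$ a distribution $p_{\vbu}$ on $\{\pm1\}^m$ with at most $N$ atoms. We require that negating $\bu_i$ changes $p_{\vbu}$ by negating the $i$'th coordinate. The sign frame is {\em locally $\lambda$-Lipschitz} if every point of $G$ has a neighborhood on which $\vbu\mapsto\E_{g\sim p_{\vbu}}\phi(g)$ is $\lambda$-Lipschitz for all $1$-Lipschitz $\phi:\{\pm1\}^m\to\reals$.

\begin{lemma}\label{lem:transfer}
In the setting of Theorem \ref{thm:main}, let $L=L(n,N)$. The set $G=\ct\setminus B$ carries a sign frame of size $N$ that is locally $3(L+1)$-Lipschitz.
\end{lemma}
\begin{proof}
Being $r$-separated and not steep is an open condition that is invariant under reordering. Hence $G$ is open and invariant under negations. For $\sigma\in S_n$ let $g(\sigma)_i=1$ if $\sigma^{-1}(2i-1)<\sigma^{-1}(2i)$, and $g(\sigma)_i=-1$ otherwise. Let $p_{\vbu}$ be the distribution of $g(\sigma)$ for $\sigma\sim w_{\vbx(\vbu)}$. Its $i$'th coordinate records whether an ordering drawn from $\nu_{\vbx(\vbu)}$ lists $\bc_i+r_i\bu_i$ before $\bc_i-r_i\bu_i$. Negating $\bu_i$ exchanges these two points and does not change $\nu_{\vbx(\vbu)}$. So $p$ is a sign frame of size $N$.

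Every point of $G$ has a neighborhood in $G$ whose image under $\vbx(\cdot)$ lies in a set $E$ with $\Lambda(\nu,E)\le L$. Take $\vbu,\vbu'$ in this neighborhood, and put $\vbx=\vbx(\vbu)$ and $\vbx'=\vbx(\vbu')$. If $g(\sigma)$ and $g(\sigma')$ differ in $j$ coordinates, then at least $j$ points have different positions in $\sigma\vbx$ and $\sigma'\vbx$. Since $\vbx$ is $r$-separated,
\[
\|g(\sigma)-g(\sigma')\|=2\sqrt j\le\frac2r\|\sigma\vbx-\sigma'\vbx\|.
\]
Thus, for a $1$-Lipschitz $\phi$, the rule $f(\sigma\vbx)=\phi(g(\sigma))$ extends to a $\frac2r$-Lipschitz function $f$ on $(\reals^d)^n$. We have $\nu f(\vbx)=\E_{p_{\vbu}}\phi$ and
\[
|\nu f(\vbx')-\E_{p_{\vbu'}}\phi|\le\sum_\sigma w_{\vbx'}(\sigma)|f(\sigma\vbx')-f(\sigma\vbx)|\le\frac2r\|\vbx-\vbx'\|.
\]
By \eqref{eq:param}, we conclude that $|\E_{p_{\vbu}}\phi-\E_{p_{\vbu'}}\phi|\le\frac2r(L+1)\|\vbx-\vbx'\|\le3(L+1)\|\vbu-\vbu'\|$.
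\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L=L(n,N)$. An $r$-separated $\vbx(\vbu)$ is not isolated in the domain, so if $L<1$ then $B=\ct$ and we are done. Assume that $L\ge1$. Since $m\ge n/3$, we have $m\ge16\log(2N)$ and
\[
3(L+1)\le6L\le\frac1{150}\sqrt{\frac m{\log(2N)}}.
\]
By Lemma \ref{lem:transfer} and Lemma \ref{lem:sign} below, the closed set $B$ meets a random circle w.p. at least $1/2$. In particular it is nonempty, and Lemma \ref{lem:thin} gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steer}]
We can assume that $N\le n!$. Almost every cloud in $(\sphere^{d-1})^n$ has distinct points. Partition these clouds into classes according to the integer vector $(\lceil nNw_{\vbx}(\sigma)\rceil)_{\sigma\in S_n}$. There are at most $Q=(n!\,(nN+1))^N$ classes, and $\log Q\lesssim Nn\log n$. Within a class, the weights have the same support and differ by at most $1/n$ in $\ell^1$. Since $w_{\omega\vbx}(\sigma)=w_{\vbx}(\omega\circ\sigma)$, reordering by $\omega$ maps the class of $\vbx$ onto the class of $\omega\vbx$. So these two classes have the same measure.

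Call a class {\em heavy} if its measure is at least $Q^{-2}$. Except w.p. $1/Q$ the class of $\vbx$ is heavy, and then so is the class of every $\omega\vbx$. Apply Corollary \ref{cor:iso} to each heavy class, with $n$ spheres, $\alpha=Q^{-2}$ and $t=\sqrt{2\log Q}$. Except w.p. $Q\cdot Q^{-2}$, every heavy class contains a cloud within distance $C\sqrt{\log(Q)/d}$ of $\vbx$. The theorem follows, as $\|\vbx\|=\sqrt n$ and $Q\ge n!$.
\end{proof}

\section{Steepness of small sign frames}
It remains to prove the statement on sign frames that was used above.

\begin{lemma}\label{lem:sign}
Assume that $m\ge16\log(2N)$ and $\lambda\le\frac1{150}\sqrt{m/\log(2N)}$. If $G\subseteq\ct$ carries a locally $\lambda$-Lipschitz sign frame of size $N$, then a random circle meets $\ct\setminus G$ w.p. at least $1/2$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:sign}}
Suppose that a random circle is contained in $G$ w.p. more than $1/2$. A random circle can be generated as follows. Choose independent uniform orthonormal pairs $(\mathbf a_j,\mathbf b_j)$ in $\reals^d$, and set $\bu_j(\theta)=\mathbf a_j\cos\theta_j+\mathbf b_j\sin\theta_j$ for $\theta\in(\reals/2\pi\mathbb Z)^m$. Then choose $\theta$ and $i$ uniformly, and let $\theta_i$ vary. By averaging, we can fix the pairs so that this circle is contained in $G$ w.p. at least $1/2$ over $(\theta,i)$. Denote this event by $\mathcal E$.

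From now on we work on the torus. We write $\theta\in G$ if $\vbu(\theta)\in G$, and $p_\theta$ for $p_{\vbu(\theta)}$. The map $\theta\mapsto\vbu(\theta)$ is $1$-Lipschitz, so $p_\theta$ is locally $\lambda$-Lipschitz in $\theta$. In particular each function $\theta\mapsto p_\theta(g)$ is locally Lipschitz, and $p$ is differentiable at almost every $\theta\in G$.

Let $k=\lceil4\log_2(2N)\rceil$, so that $k\le8\log(2N)\le m/2$. Let $S\subseteq[m]$ be a uniform set of size $k$, and let $i$ be uniform in $[m]\setminus S$. The marginal distribution of $i$ is uniform in $[m]$. For $s\in\{\pm1\}^S$ define
\[
M_{S,s,i}(\theta)=\sum_{g\,:\,g_S=s}p_\theta(g)\,g_i
\qquad\text{and}\qquad
Y(\theta)=\E_{S,i}\sum_s|\partial_iM_{S,s,i}(\theta)|.
\]
The proof has three steps. Conditioning on $g_S$ prevents the functions $M_{S,s,i}$ from being small. Being odd, they must then have large derivatives. Finally, one test function detects all these derivatives at once.

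\begin{lemma}\label{lem:step1}
For every $\theta\in G$ we have $\E_{S,i}\sum_s|M_{S,s,i}(\theta)|\ge3/4$.
\end{lemma}

\begin{lemma}\label{lem:step2}
There is $\theta\in G$ at which $p$ is differentiable and $Y(\theta)\ge\frac1{2\pi}$.
\end{lemma}

\begin{lemma}\label{lem:step3}
If $p$ is differentiable at $\theta\in G$, then $Y(\theta)\le19\lambda\sqrt{\log(2N)/m}$.
\end{lemma}
Since $\frac{19}{150}<\frac1{2\pi}$, Lemmas \ref{lem:step2} and \ref{lem:step3} contradict each other. This proves Lemma \ref{lem:sign}.

\subsubsection{Proof of Lemma \ref{lem:step1}}
Let $g\sim p_\theta$, and let $H$ denote entropy in bits. For a uniform enumeration $i_1,\ldots,i_m$ of $[m]$, put $h_j=\E\, H(g_{i_j}\mid g_{i_1},\ldots,g_{i_{j-1}})$. Conditioning reduces entropy, so by symmetry $h_1\ge h_2\ge\cdots$. By the chain rule, $\sum_jh_j=H(g)\le\log_2N$. Therefore
\[
\E_{S,i}H(g_i\mid g_S)=h_{k+1}\le\frac{\log_2N}{k+1}\le\frac14.
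\]
By concavity of the binary entropy, a random sign with mean $\beta$ has entropy at least $1-|\beta|$. Hence, for fixed $S$ and $i$,
\[
\sum_s|M_{S,s,i}(\theta)|=\E\big|\E[g_i\mid g_S]\big|\ge1-H(g_i\mid g_S).
\]
Averaging over $S$ and $i$ completes the proof.

\subsubsection{Proof of Lemma \ref{lem:step2}}
Adding $\pi$ to $\theta_i$ negates $\bu_i$. As $i\notin S$, it also negates $M=M_{S,s,i}$. On a circle in direction $i$ that is contained in $G$, the function $M$ is Lipschitz, and it travels from each of its values to the opposite value and back. Its total variation is therefore at least $4\max|M|$. So the average of $|\partial_iM|$ on this circle is at least $\frac2\pi$ times the average of $|M|$. The event $\mathcal E$ does not depend on $\theta_i$, and it implies that $\theta\in G$. By Fubini's theorem,
\[
\E_\theta[1_G\,Y]\ \ge\ \E_{\theta,S,i}\Big[1_{\mathcal E}\sum_s|\partial_iM_{S,s,i}|\Big]\ \ge\ \frac2\pi\,\E_{\theta,S,i}\Big[1_{\mathcal E}\sum_s|M_{S,s,i}|\Big].
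\]
On $G$ the quantity $1-\sum_s|M_{S,s,i}|$ is nonnegative. Hence, by Lemma \ref{lem:step1}, the last expectation is at least
\[
\Pr(\mathcal E)-\E_{\theta,S,i}\Big[1_G\Big(1-\sum_s|M_{S,s,i}|\Big)\Big]\ge\frac12-\frac14 .
\]
Thus $Y\ge\frac1{2\pi}$ on a subset of $G$ of positive measure. This subset contains a point of differentiability.

\subsubsection{Proof of Lemma \ref{lem:step3}}
Let $A$ be the support of $p_\theta$, so $|A|\le N$. For $g\notin A$, the nonnegative function $\theta'\mapsto p_{\theta'}(g)$ vanishes at $\theta$, and hence $\nabla p_\theta(g)=0$. A $K$-Lipschitz function $\phi:A\to\reals$ extends to a $K$-Lipschitz function on $\{\pm1\}^m$. So for every such $\phi$ and every $\bz\in\reals^m$,
\begin{equation}\label{eq:dual}
\sum_{g\in A}\phi(g)\inner{\nabla p_\theta(g),\bz}\le\lambda K\|\bz\|.
\end{equation}

We now choose $\phi$. Let $\epsilon_{S,s,i}\in\{\pm1\}$ be the sign of $\partial_iM_{S,s,i}(\theta)$, taken to be $1$ if the derivative is zero. Define $\bv_S(g)\in\reals^m$ by $\bv_S(g)_i=\epsilon_{S,g_S,i}\,g_i$ for $i\notin S$ and $\bv_S(g)_i=0$ for $i\in S$. All these vectors have norm $a=\sqrt{m-k}$, and
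\[
\E_S\sum_{g\in A}\inner{\nabla p_\theta(g),\bv_S(g)}=\E_S\sum_{i\notin S}\sum_s|\partial_iM_{S,s,i}(\theta)|=a^2Y(\theta).
\]
Let $\bz\in\reals^m$ be a standard Gaussian, and set
\[
\phi_{\bz}(g)=\E_S\left[a\sin\left(\frac{\inner{\bz,\bv_S(g)}}{a}\right)\right].
\]
If $\|\bv\|=a$, Gaussian integration by parts gives $\E_{\bz}[a\sin(\inner{\bz,\bv}/a)\,\bz]=e^{-1/2}\bv$. Consequently,
\begin{equation}\label{eq:pairing}
\E_{\bz}\sum_{g\in A}\phi_{\bz}(g)\inner{\nabla p_\theta(g),\bz}=e^{-1/2}a^2Y(\theta).
\end{equation}

Next we bound the Lipschitz constant of $\phi_{\bz}$ on $A$. Let
\[
Z_S=\max\left\{\frac{|\inner{\bz,\bv_S(g)-\bv_S(g')}|}{\|g-g'\|}\ :\ g,g'\in A,\ g\ne g',\ g_S=g'_S\right\},
\]
with $Z_S=0$ if there is no such pair. When $g_S=g'_S$ we have $\|\bv_S(g)-\bv_S(g')\|=\|g-g'\|$. So $Z_S$ is the largest absolute value among at most $N^2$ standard Gaussians. This gives $\E_{\bz}e^{Z_S^2/4}\le\sqrt2N^2$, and by Jensen's inequality $\E_{\bz}Z_S^2\le8\log(2N)$.

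Let $g,g'\in A$ differ in $j$ coordinates, so that $\|g-g'\|=2\sqrt j$. A set $S$ with $g_S=g'_S$ contributes at most $Z_S\|g-g'\|$ to $|\phi_{\bz}(g)-\phi_{\bz}(g')|$. Any other set contributes at most $2a\le2\sqrt m$, and these sets have probability at most $\min(1,kj/m)\le\sqrt{kj/m}$. Hence
\[
|\phi_{\bz}(g)-\phi_{\bz}(g')|\le\left(\E_SZ_S+\sqrt k\right)\|g-g'\|.
\]
Combining this with \eqref{eq:dual}, \eqref{eq:pairing} and the Cauchy--Schwarz inequality, we get
\[
e^{-1/2}a^2Y(\theta)\le\lambda\,\E_{\bz}\left[\|\bz\|\left(\E_SZ_S+\sqrt k\right)\right]\le2\lambda\sqrt{8m\log(2N)}.
\]
Lemma \ref{lem:step3} follows, since $a^2\ge m/2$ and $4\sqrt{8e}<19$.

\section{A small frame with nearly optimal stretch}\label{sec:upper}
We give each point an address in a tree of grid cells, and list the addresses by a rule that is stable under changing one of them. Let
\[
h=2\sum_{j=1}^n\frac1j,\qquad b=2h,\qquad D=\left\lceil\log_b(2\sqrt d/\delta)\right\rceil .
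\]
An {\em address} is a sequence of length $D$ whose $l$'th entry lies in $\{0,\ldots,\lfloor b^l\rfloor+1\}^d$. Denote the set of addresses by $\Sigma$. For $\alpha\ne\beta$ in $\Sigma$ let $\rho(\alpha,\beta)=b^{-l}$, where $l$ is the length of their longest common prefix, and let $\rho(\alpha,\alpha)=0$. This is a metric, which we extend to $\Sigma^n$ by summing over the coordinates. A {\em listing rule} $\ell$ maps each multiset $P$ of $n$ addresses to an enumeration $\ell(P)\in\Sigma^n$ of $P$.

\begin{lemma}\label{lem:list}
There is a random listing rule $\ell$ with the following property. If $P'$ is obtained from $P$ by replacing one copy of $\alpha$ with $\beta$, then
\[
\E\,\rho(\ell(P),\ell(P'))\le4h\,\rho(\alpha,\beta),
\]
and $\rho(\ell(P),\ell(P'))\le n\,\rho(\alpha,\beta)$ always.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}
Draw $K=\lceil n^3\log|\Sigma|\rceil$ independent rules $\ell_1,\ldots,\ell_K$ from Lemma \ref{lem:list}. Fix $P,P'$ as in the lemma. By Hoeffding's inequality, the average of $\rho(\ell_\kappa(P),\ell_\kappa(P'))$ over $\kappa\in[K]$ exceeds $(4h+1)\rho(\alpha,\beta)$ w.p. at most $e^{-2K/n^2}$. There are at most $|\Sigma|^{n+1}$ such pairs, so we can fix rules for which this happens for no pair.

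For $\bx\in[0,1]^d$ and $t\in[0,1)$, let $\alpha_t(\bx)$ be the address whose $l$'th entry is $\lfloor b^l\bx+(t,\ldots,t)\rfloor$, with the floor taken in each coordinate. If $\alpha_t(\bx)\ne\alpha_t(\by)$, then $\|\bx-\by\|\le\sqrt d\,\rho(\alpha_t(\bx),\alpha_t(\by))$. If the addresses are equal, then $\|\bx-\by\|\le\sqrt d\,b^{-D}<\delta$. In particular, the points of a cloud $\vbx\in\cd_\delta$ have distinct addresses. Applying $\ell_\kappa$ to these addresses therefore determines an ordering $\vbx^*$ of $\vbx$.

Let $\nu_{\vbx}$ be the distribution of $\vbx^*$ for independent uniform $\kappa$ and $t$. It depends only on the set of points, so $\nu$ is a frame. As $t$ runs over $[0,1)$, each of the $ndD$ integers in the addresses changes at most once. Hence the size of $\nu$ is at most $K(ndD+1)$. This is polynomial in $n$, $d$ and $\log(1/\delta)$, because $\log|\Sigma|\le dD\log(b^D+2)$.

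To bound the stretch, let $\vbx,\vby\in\cd_\delta$, and generate $\vbx^*$ and $\vby^*$ with the same $\kappa$ and $t$. Put $\rho_i=\rho(\alpha_t(\bx_i),\alpha_t(\by_i))$. The $l$'th entries of these two addresses differ w.p. at most $b^l\|\bx_i-\by_i\|_1$. Therefore
\[
\E_t\sum_i\rho_i\le\sum_i\sum_{l=1}^Db^{-(l-1)}b^l\|\bx_i-\by_i\|_1\le bD\sqrt{nd}\,\|\vbx-\vby\|.
\]
Put $\rho^*_j=\rho(\alpha_t(\bx^*_j),\alpha_t(\by^*_j))$. Replacing the addresses one at a time shows that, for every $t$,
\[
\E_\kappa\sum_j\rho^*_j\le(4h+1)\sum_i\rho_i .
\]
Consider a position $j$, and let $i$ be the index with $\bx^*_j=\bx_i$. If $\rho^*_j>0$, then $\|\bx^*_j-\by^*_j\|\le\sqrt d\,\rho^*_j$. If $\rho^*_j=0$ and $\rho_i>0$, then $\|\bx^*_j-\by^*_j\|\le\sqrt d\,b^{-D}\le\sqrt d\,\rho_i$. If $\rho^*_j=\rho_i=0$, then $\by^*_j$ and $\by_i$ have the same address, so $\by^*_j=\by_i$. Altogether,
\[
\E\|\vbx^*-\vby^*\|\le\|\vbx-\vby\|+\sqrt d\,\E\Big[\sum_j\rho^*_j+\sum_i\rho_i\Big]\le\Big(1+(4h+2)\,bD\,d\sqrt n\Big)\|\vbx-\vby\|.
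\]
For a $1$-Lipschitz $f$, the left hand side bounds $|\nu f(\vbx)-\nu f(\vby)|$. Since $h,b\lesssim\log n$ and $D\lesssim\log(d/\delta)$, Theorem \ref{thm:upper} follows.

\subsection{Proof of Lemma \ref{lem:list}}
We start with a stable matching. Consider a finite collection of {\em slots}, a finite collection of {\em tickets}, and a uniformly random order on all the slot--ticket pairs. For a set $J$ of slots and a set $T$ of tickets, scan $J\times T$ in this order, and take each pair whose two members are still unmatched. Denote the resulting matching by $\mathcal M(J,T)$. It is perfect if $|J|=|T|$.

\begin{lemma}\label{lem:greedy}
If $J,J',T,T'$ have at most $n$ elements each, then
\[
\E|\mathcal M(J,T)\triangle\mathcal M(J',T')|\le h\left(|J\triangle J'|+|T\triangle T'|\right).
\]
\end{lemma}
\begin{proof}
By passing through $(J\cap J',T\cap T')$, it suffices to treat the deletion of one slot or one ticket. Run the two scans together. We claim that at all times the unmatched elements form a set $F$ in one run and $F\setminus\{v\}$ in the other, for some $v\in F$, and that no pair inside $F$ has been scanned. This holds at the start.

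Pairs that are not inside $F$ are taken by neither run. Given the past, the next scanned pair inside $F$ is uniform among all slot--ticket pairs inside $F$. If it avoids $v$, both runs take it. Otherwise it is $\{v,v'\}$, exactly one run takes it, and the unmatched sets become $F\setminus\{v\}$ and $F\setminus\{v,v'\}$. In both cases the claim is preserved.

If $F$ has $q$ elements of the same type as $v$, the second case has probability $1/q$. In both cases the number of elements of this type in the larger unmatched set drops to $q-1$, and it never increases. So each combination of a type and a number $q\le n$ occurs at most once. The expected number of pairs taken by exactly one run is therefore at most $2\sum_{q\le n}1/q=h$.
\end{proof}

We now define $\ell$. The prefixes of addresses form a tree of depth $D$. For a node $v$, let $n_v$ be the number of elements of $P$ with prefix $v$. We assign to $v$ a set $J_v\subseteq[n]$ of $n_v$ slots, starting with $[n]$ at the root. The tickets of an internal node $v$ are
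\[
T_v=\{(v',q)\ :\ v'\text{ is a child of }v,\ 1\le q\le n_{v'}\}.
\]
Each internal node has its own independent random order, which is chosen independently of $P$. We compute $\mathcal M(J_v,T_v)$ with the order of $v$, and give each child the slots that are matched to its tickets. Finally, $\ell(P)_j$ is the leaf that receives slot $j$.

Let $P'$ be obtained from $P$ by replacing $\alpha$ with $\beta\ne\alpha$, and let $J'_v,T'_v$ be the corresponding sets. Write $\rho(\alpha,\beta)=b^{-l_0}$, and let $\Delta_l$ be the sum of $|J_v\triangle J'_v|$ over the nodes of depth $l$. The sum of $|T_v\triangle T'_v|$ over these nodes is $0$ for $l<l_0$, and is $2$ for $l_0\le l<D$. Hence $\Delta_l=0$ for $l\le l_0$. This gives $\rho(\ell(P),\ell(P'))\le nb^{-l_0}$.

For an internal node $v$, the sum of $|J_{v'}\triangle J'_{v'}|$ over its children $v'$ is at most $|\mathcal M(J_v,T_v)\triangle\mathcal M(J'_v,T'_v)|$. The order of $v$ is independent of $J_v$ and $J'_v$. So Lemma \ref{lem:greedy} gives $\E\Delta_{l+1}\le h(\E\Delta_l+2)$, and by induction
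\[
\E\Delta_{l_0+q}\le2(h+\cdots+h^q)\le4h^q.
\]
Exactly $\Delta_l/2$ slots receive different prefixes of length $l$ in the two listings. Therefore, as $b=2h$,
\[
\E\,\rho(\ell(P),\ell(P'))\le\sum_{l>l_0}b^{-(l-1)}\,\frac{\E\Delta_l}2\le b^{-l_0}\sum_{q\ge1}\frac{2h^q}{b^{q-1}}=4h\,\rho(\alpha,\beta).
\]
This completes the proof of Lemma \ref{lem:list}.

\end{document}
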